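\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\qed}{\fbox{}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\sloppy

\title{Finite Length Overhead of Invertible Bloom Lookup Tables with $k$ Hash Functions:
The Optimal Exponent for Segmented Hashing Is $3/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An invertible Bloom lookup table (IBLT) lists its entries by peeling.
With a fixed number $k\ge3$ of ideal random hash functions, spatial coupling is known to list
$n$ entries from $n/c_k+o(n)$ cells, where $c_k$ is the threshold of $k$-ary cuckoo hashing.
The usual finite length heuristic puts the second term at about $n^{2/3}$.
In this paper, we show that $n/c_k+n^{3/5+\eta}$ cells suffice for every $\eta>0$ and large $n$,
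with polynomially small listing failure probability.
The construction is a coupled chain whose width first grows and then shrinks,
and whose shrinking part is mostly loaded above the threshold.
We also prove a matching converse for segmented hashing, in which a key draws $k$ segments of the table
from an arbitrary joint distribution and then a uniform cell in each.
Every such scheme with at most $n^{3/5}/\ln n$ segments needs $n/c_k+\Omega(n^{3/5})$ cells
to succeed with any fixed positive probability. The construction belongs to this class.
\end{abstract}

\section{Introduction}

The invertible Bloom lookup table (IBLT) of Goodrich and Mitzenmacher \cite{GM} adds each key-value pair
to $k$ cells of a table, and it recovers the stored pairs by peeling.
When it is used for set reconciliation, the number $m$ of cells is the communication cost
and $k$ is the cost of an update.
A designer therefore wants to know how small $m$ can be for given $k$ and a given number $n$ of entries.

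Yugawa and Wadayama \cite{YW} studied the listing failure probability at finite length by counting
stopping sets (SS) \cite{Di}. They observed that, under uniform hashing, a larger $k$ lowers the error floor
but moves the waterfall to larger $m$, and they suggested improving the table through the design of the hash functions.
Such a design was later found in spatial coupling \cite{DW,Walzer}.
Walzer \cite{Walzer} proved that $m=n/c_k+o(n)$ is enough, where $c_k$ is the threshold of
$k$-ary cuckoo hashing \cite{XORSAT}; for example, $c_3\approx0.918$ and $c_4\approx0.977$.
Klausen, Pagh and Walzer \cite{KPW} built on this to obtain sketches with $(1+e^{-\Omega(k)})n$ cells and
update time $O(k)$, with a lower bound of the same form for peeling.
These results concern the coefficient of $n$.

At finite length, the position of the waterfall is governed by the {\em overhead} $m-n/c_k$.
A coupled chain of $L$ windows loses order $n/L$ cells at its ends.
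It also needs a margin of order $\sqrt{n/L}$ cells in each window against random fluctuations of the load.
The sum $n/L+\sqrt{nL}$ is at least of order $n^{2/3}$.
In coding theory, this heuristic says that spatially coupled codes have scaling exponent three \cite{MHU};
see also the scaling law in \cite{OU}.
Nonuniform channel quality \cite{JLG} and bounded seeds in several dimensions \cite{Kasai}
have been studied as ways to reduce the loss at the ends.

In this paper, we will prove two results for fixed $k\ge3$ and ideal random hash values.
First, overhead $n^{3/5+\eta}$ is achievable for every $\eta>0$ (Theorem \ref{thm:upper}).
The idea is that the cells spent on widening the decoding front can be regained when the front narrows again.
Only a second order loss $n/L^2$ remains, and $n/L^2+\sqrt{nL}$ is of order $n^{3/5}$ for $L=n^{1/5}$.
Second, overhead $\Omega(n^{3/5})$ is necessary for every segmented scheme with at most $n^{3/5}/\ln n$ segments
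(Theorem \ref{thm:lower}). No geometry or regularity is assumed, so the converse covers the $k$-subtable scheme of \cite{YW},
fuse graphs \cite{DW} and coupling in any dimension, within that number of segments.
Our construction has only about $n^{1/5}$ segments.
Thus the optimal scaling exponent of this class is $5/2$.

Section \ref{sec:pre} describes the model and derives equations for the state of the peeling process.
Section \ref{sec:upper} presents the construction, and Section \ref{sec:lower} proves the converse.

\section{Preliminaries}
\label{sec:pre}

Throughout, $k\ge3$ is fixed, implied constants may depend on $k$, and ``w.h.p.'' means with probability $1-o(1)$
as $n\to\infty$.

\subsection{Listing and Stopping Sets}

Each key has $k$ {\em sockets}, and each socket is hashed to a cell. The {\em count} of a cell is the number of
sockets of live (not yet listed) keys in it. The listing operation repeatedly chooses a cell of count one,
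called a {\em pivot}, and removes the key in that cell.
A set of keys is a {\em stopping set} if it gives no cell count one.
In whatever order the pivots are chosen, the process ends at the largest stopping set, called the {\em core}.
A set of keys is {\em listable} if its core is empty. Subsets of a listable set are listable.

Let $\Gamma(S)$ be the set of cells touched by a set $S$ of keys, and let
$\ex(S)\defeq|\Gamma(S)|-|S|$ be its {\em excess}.
A peeling step never increases the excess. In particular, a listable set has nonnegative excess.

\subsection{Probabilistic Model}

A {\em segmented scheme} consists of a partition of the $m$ cells into segments of arbitrary sizes
$M_1,\ldots,M_J$ and an arbitrary distribution on $k$-tuples $\tau=(\tau_1,\ldots,\tau_k)$ of segments.
Each key independently draws a type $\tau$ from this distribution.
Its $j$-th socket then goes to an independent uniform cell of segment $\tau_j$.

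In the proofs, the set $X$ of keys has Poisson size. Let $\lambda_\tau$ be the mean number of keys of type $\tau$, and put
\[
H(q)\defeq\sum_\tau\lambda_\tau\, q_{\tau_1}\cdots q_{\tau_k},\qquad q\in[0,1]^J .
\]
The partial derivatives $\partial_iH$ are nondecreasing, and $\sum_iq_i\partial_iH=kH$.

\subsection{The Threshold}

Let $g(q)\defeq q+(1-q)\ln(1-q)$, so that $g'(q)=-\ln(1-q)$. The cuckoo hashing threshold is
\[
c=c_k\defeq\min_{0<q\le1}g(q)/q^k .
\]
The ratio equals $\sum_{d\ge2}q^{d-k}/(d(d-1))$. It has positive second derivative in $\ln q$, it diverges at $0$,
and its slope diverges at $1$. Hence it has a unique minimizer $q_*\in(0,1)$.
The potential $V(q)\defeq g(q)-cq^k$ (compare \cite{KRU,Yedla}) is nonnegative and vanishes only at $0$ and $q_*$.
Moreover, $V''(q_*)>0$ and $V'>0$ on $(q_*,1)$.
In terms of $\varphi(q)\defeq1-\exp(-kcq^{k-1})$, this means that $\varphi(q_*)=q_*$ and that, for some $\theta<1$,
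\begin{equation}\label{contract}
\varphi(q_*+\delta)\le q_*+\theta\delta,\qquad 0\le\delta\le1 .
\end{equation}

\subsection{State Equations}

We generate the table by deferred decisions, in the spirit of Janson and Luczak \cite{JL}.
If segment $i$ receives $s_i^0$ sockets, we throw $s_i^0$ {\em balls} into its cells and match the balls to the sockets
by a uniform bijection. A schedule for choosing pivots is {\em admissible} if it depends only on the cells of the balls,
on which balls have been removed in which step, and on independent randomness.

Give each socket an independent uniform {\em label} in $[0,1]$.
Give each cell an independent Poisson process of rate one, and let the balls of segment $i$ be the first $s_i^0$
arrivals in that segment. Each ball thus has a {\em time}.
Initially $q_i=1$, and $z_i$ is the time of arrival number $s_i^0+1$.
A peeling step with a pivot in segment $i$ is carried out as follows.
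\begin{enumerate}
\item Match the ball of the pivot to the live socket of segment $i$ with the largest label, and lower $q_i$ to this label.
Remove this ball and the key of this socket.
\item Match each other socket of that key, say in segment $j$, to the live ball of segment $j$ with the largest time.
Lower $z_j$ to this time and remove the ball.
\end{enumerate}
Given the past of an admissible schedule, the live labels and times of segment $i$ are independent and uniform on
$[0,q_i]$ and $[0,z_i]$, respectively. Every partner is therefore chosen uniformly, and the process has the correct law.

Let $s_i$ be the number of live sockets in segment $i$. Let $R_i$ and $N_i$ be the numbers of its cells of count one
and of count at least two, and put $u_i\defeq1-e^{-z_i}$.
For $q'\in[0,1]^J$, let $s_i(q')$ be the number of sockets in segment $i$ belonging to keys all of whose labels lie below
the corresponding entries of $q'$. By construction, $s_i=s_i(q)$.
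We write $A\simeq B$ for $|\sqrt A-\sqrt B|=O(\sqrt{\ln n})$.

\begin{lemma}[State equations]\label{lem:state}
Let $X$ have mean size $O(n)$, let $m=O(n)$, and fix an admissible schedule.
Suppose that each segment shares a type with at most $\Lambda$ segments, itself included.
With probability $1-O(n^{-k})$, initially and after every step,
\begin{equation}\label{state}
s_i\simeq M_iq_iz_i,\qquad s_i-R_i\simeq M_iu_iz_i,\qquad N_i\simeq M_ig(u_i)
\end{equation}
hold for all $i$, and for all $q'\in[0,1]^J$ we have
\begin{eqnarray}
\left|\sqrt{s_i(q')}-\sqrt{q'_i\partial_iH(q')}\right|&=&O(\sqrt{\Lambda\ln n}),\label{local}\\
\sum_i\left|s_i(q')-q'_i\partial_iH(q')\right|&=&O(\sqrt{nJ\ln n}+J\ln n).\label{global}
\end{eqnarray}
\end{lemma}
(Proof)
Initially, $M_iq_iz_i$ is distributed as arrival number $s_i^0+1$ of a unit Poisson process.
When the number of live balls of the segment drops from $s$ to $s-1$, the product $q_iz_i$ is multiplied by the
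maximum of $s$ fresh uniform variables. Hence the successive values of $M_iq_iz_i$ are distributed as the
arrivals of that Poisson process in reverse order. Chernoff's bound gives the first relation in (\ref{state}).

A removed ball with time below $z_i$ was removed from a pivot. It is then the only ball of its cell with time below $z_i$.
So the cells of count at least two are exactly the cells with at least two arrivals before $z_i$,
and all these arrivals are live. For fixed $z$ and $u=1-e^{-z}$, the number of such cells has mean $M_ig(u)$
and the number of their arrivals has mean $M_iuz$.
Bernstein's inequality on a grid of mesh $1/M_i$ and monotonicity in $z$ give the other two relations.

For fixed $q'$ and fixed signs, both $s_i(q')$ and $\sum_i\pm s_i(q')$ are compound Poisson with jumps at most $k$,
and $E\,s_i(q')=q_i'\partial_iH(q')$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$.
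There are $n^{O(\Lambda)}$ cases for (\ref{local}) and $n^{O(J)}$ cases for (\ref{global}).
Monotonicity extends the bounds to all $q'$. \hfill\qed

\section{Upper Bound on Number of Cells}
\label{sec:upper}

In this section, we first study the decoding front of an infinite chain at load exactly $c$.
Its linear response tells us how the load must follow the width of a finite chain.

\subsection{Stationary Front}

Fix an even smooth probability density $\kappa$ which is positive on $(-1,1)$ and zero elsewhere.
Let $K$ denote convolution with $\kappa$.
Fronts of the following kind are known from \cite{KRU}, and their linearization is familiar from
nonlocal models of phase transitions \cite{BFRW}. We include a proof of what we need.

\begin{lemma}[Front and its linearization]\label{lem:front}
There is an increasing function $Q$ on $\mathbb R$, with bounded derivatives of all orders,
such that $Q(-\infty)=0$, $Q(\infty)=q_*$ and
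\begin{equation}\label{front}
g'(Q)=kc\,K[(KQ)^{k-1}] .
\end{equation}
On the bounded continuous functions, the operator
\[
{\cal A}v\defeq g''(Q)v-k(k-1)c\,K[(KQ)^{k-2}Kv]
\]
has range $\{r\mid\int rQ'=0\}$.
\end{lemma}
(Proof)
Among nondecreasing functions with limits $0$ and $q_*$, we minimize
\[
{\cal E}(q)\defeq\int V(q)+c\int\left(K(q^k)-(Kq)^k\right).
\]
Both integrands are nonnegative, and ${\cal E}$ is finite for a step function.
Translate a minimizing sequence so that each member crosses $q_*/2$ at the origin.
Helly's theorem and Fatou's lemma give a limit $Q$ with ${\cal E}(Q)\le\inf{\cal E}$.
Since $\int V(Q)<\infty$, its limits are $0$ and $q_*$, so $Q$ is a minimizer.

Let $P\defeq1-\exp(-kcK[(KQ)^{k-1}])$, which is nondecreasing with values in $[0,q_*]$.
Let $\tilde Q$ equal $P$ clipped to $[Q(-T),Q(T)]$ on $(-T,T)$, and let it equal $Q$ elsewhere.
Convexity of the $k$-th power and symmetry of $K$ give
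\[
0\le{\cal E}(\tilde Q)-{\cal E}(Q)\le\int\left(g(\tilde Q)-g(Q)-(\tilde Q-Q)g'(P)\right).
\]
As $\tilde Q$ lies between $Q$ and $P$, the integrand is negative wherever $\tilde Q\ne Q$.
Letting $T\to\infty$, we obtain $Q=P$ almost everywhere. This gives (\ref{front}) and the smoothness.

Write ${\cal A}=g''(Q)(I-{\cal L})$. Equation (\ref{front}) shows that $Q>0$ everywhere, so the kernel of ${\cal L}$
is positive at distances below $2$. Differentiation gives $Q'={\cal L}Q'$, and hence $Q'>0$.
The function ${\cal L}1$ has limits $0$ and $\varphi'(q_*)<1$.
Thus ${\cal L}$ is a compact operator plus an operator of norm below one, and ${\cal A}$ is Fredholm of index zero.
By symmetry, $\int({\cal A}v)Q'=0$ for all bounded $v$.
If ${\cal A}v=0$, then ${\cal A}|v|\le0$, and the last identity forces $|v|={\cal L}|v|$.
Such a $v$ vanishes everywhere if it vanishes at one point.
The null space therefore has dimension one, and the range is the stated hyperplane. \hfill\qed

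Put $r_0\defeq g'(Q)$ and $r_1(x)\defeq kc\int(y-x)\kappa(x-y)(KQ)(y)^{k-1}dy$.
Since $\int r_0Q'=g(q_*)>0$, Lemma \ref{lem:front} provides constants $A_1,A_2$ and bounded functions $v_1,v_2$ with
\begin{equation}\label{corr}
{\cal A}v_1=r_1+A_1r_0,\qquad {\cal A}v_2=1-A_2r_0 .
\end{equation}
A solution of ${\cal A}v=r$ satisfies $v=(1-Q)r+{\cal L}v$. Hence $v_1$ and $v_2$ have bounded derivatives of all orders.
Also $|r_1|\le r_0=O(Q)$, and Jensen's inequality gives ${\cal L}1=O(r_0^{(k-2)/(k-1)})=O(\sqrt Q)$. It follows that
\begin{equation}\label{tails}
v_1=O(\sqrt Q),\qquad v_2=1+O(\sqrt Q).
\end{equation}

\subsection{Tapered Hash Functions}

Fix $0<\eta<1/5$; in the rest of this section, constants may depend on $\eta$.
For a large real number $L$, define $h\defeq L^{-\eta/2}$ and
\[
a(x)\defeq L^4\sin^2(x/L)+L^3,\qquad b(x)\defeq c\left(a(x)+A_1a'(x)-A_2L^{2+\eta}\right).
\]
The table has $k$ subtables, one for each hash function.
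Each subtable has a segment of $\lceil ha(x)/k\rceil$ cells at each position $x\in h\mathbb Z\cap[-1,\pi L+1]$.
A key draws a position $y\in h\mathbb Z\cap[0,\pi L]$ with probability proportional to $b(y)$.
In each subtable, it then independently chooses the segment at $x$ with probability $\kappa_h(x-y)$,
where $\kappa_h$ is $\kappa$ normalized to have sum one on $h\mathbb Z$.

The constant $A_1$ is negative, since $r_1>0$.
So the term $A_1a'$ lowers the load where the chain widens and raises it where the chain narrows.
Its integral is zero.

Put $\beta\defeq a'/a$ and $\gamma\defeq L^{2+\eta}/a$.
From $|a''|\le2L^2$, $a'^2\le4L^2a$ and $L^3\le a\le2L^4$, we have, uniformly as $L\to\infty$,
\begin{equation}\label{small}
\gamma=o(1),\qquad \beta^2+|\beta'|=O(L^2/a)=o(\gamma),\qquad \gamma\ge L^\eta/\sqrt{2a}.
\end{equation}
In particular, $b>0$. For nonnegative functions $q$ on $h\mathbb Z$, define the monotone map
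\[
f(q)(x)\defeq1-e^{-Y(q)(x)},\qquad
Y(q)(x)\defeq\frac{k}{a(x)}\sum_{y\in h\mathbb Z}b(y)\kappa_h(x-y)\Big(\sum_{x'\in h\mathbb Z}\kappa_h(x'-y)q(x')\Big)^{k-1}.
\]

\begin{lemma}[Moving front]\label{lem:super}
For $t\in\mathbb R$, let
\[
q^t(x)\defeq Q(x-t)+\beta(x)v_1(x-t)+\gamma(x)v_2(x-t).
\]
If $L$ is large, then $q^t$ lies between one half and twice $Q(\cdot-t)+\gamma$, and
$f(q^t)\le q^t-\Omega(\gamma)$ holds uniformly in $t$ and $x\in h\mathbb Z$.
\end{lemma}
(Proof)
We omit the argument $x-t$. By (\ref{tails}), $q^t=Q+\gamma+O((|\beta|+\gamma)\sqrt Q)$,
and the first claim follows from (\ref{small}).

The functions $\kappa$, $q^t$ and $b(\cdot)/a(x)$ have bounded derivatives of all orders within distance $2$ of $x$.
By Poisson summation, replacing the sums in $Y(q^t)$ by integrals costs $O(h^j)$ for any fixed $j$,
which is $o(\gamma)$ for large $j$. For $|y-x|\le2$, (\ref{small}) gives
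\[
b(y)/a(x)=c\left(1+\beta(x)(y-x+A_1)-A_2\gamma(x)\right)+o(\gamma(x)),
\]
and $\beta(y)-\beta(x)$ and $\gamma(y)-\gamma(x)$ are $o(\gamma(x))$.
Expanding to first order and using (\ref{front}) and (\ref{corr}), we obtain
\[
g'(q^t)-Y(q^t)=\beta\,({\cal A}v_1-r_1-A_1r_0)+\gamma\,({\cal A}v_2+A_2r_0)+o(\gamma)=\gamma+o(\gamma).
\]
This proves the second claim, because $q^t$ is bounded away from $1$. \hfill\qed

\subsection{Listing Failure Probability}

\begin{theorem}[Upper bound on number of cells]\label{thm:upper}
Fix $k\ge3$ and $\eta>0$. For all large $n$, there is a segmented scheme with $k$ hash functions,
at most $n^{1/5+\eta}$ segments and
\[
m\le n/c_k+n^{3/5+\eta}
\]
cells whose listing failure probability for $n$ keys is $O(n^{-(3k-8)/5})$.
\end{theorem}
(Proof)
We may assume $\eta<1/5$. Choose $L=\Theta(n^{1/5})$ with $c\int_0^{\pi L}a=n+L^{3+2\eta}$, and use the tapered scheme.
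It has $O(L/h)$ segments. Since $a''=O(L^2)$, and $a=O(L^3)$ near both ends, the trapezoidal rule gives
\[
m=\int_0^{\pi L}a+O(L^3),\qquad \sum_{y\in h\mathbb Z\cap[0,\pi L]}hb(y)=c\int_0^{\pi L}a+O(L^{3+\eta}).
\]
Thus $m$ is as claimed. We insert a Poisson number of keys with mean $hb(y)$ at each position $y$.
There are at least $n$ keys except with probability $O(n^{-k})$, so it suffices to treat this Poisson table.

{\em Step 1: The final state is almost a fixed point.}
Apply Lemma \ref{lem:state}, with $\Lambda=O(1/h)$, when peeling has stopped. Then all $R_i$ are zero.
All $z_i$ are $O(1)$, because their initial values are. Put $e_i\defeq\sqrt{\Lambda\ln n/M_i}$.
For a segment at $x$, (\ref{small}) gives $e_i=o(\gamma(x))$.

Call segment $i$ light if $s_i\le C\ln n$, where $C$ is a large constant.
Let $\hat q_i=0$ for light segments and $\hat q_i=q_i$ for the others. Then $s_i\le s_i(\hat q)+O(\Lambda\ln n)$.
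If $i$ is not light, (\ref{state}) shows that $q_i$, $u_i$ and $z_i$ are all of order $\sqrt{s_i/M_i}$.
Together with (\ref{local}), it also gives
\[
\sqrt{q_iz_i}=\sqrt{u_iz_i}+O(e_i),\qquad \sqrt{q_iz_i}\le\sqrt{q_i\partial_iH(\hat q)/M_i}+O(e_i).
\]
Hence $q_i=u_i+O(e_i)$ and $z_i\le\partial_iH(\hat q)/M_i+O(e_i)$.
Let $\hat q(x)$ be the largest $\hat q_i$ among the $k$ segments at $x$, and let it be zero outside the table.
Since $\partial_iH(\hat q)/M_i\le Y(\hat q)(x)$, we have
\begin{equation}\label{sub}
\hat q\le f(\hat q)+o(\gamma).
\end{equation}

{\em Step 2: The front sweeps the table.}
Let $t=-L$. Then $q^t=q_*+o(1)$ within distance $2$ of the table.
At table positions, the function $\delta\mapsto f(q^t+\delta)(x)$ and its derivative therefore converge uniformly on $[0,1]$ to
$\varphi(q_*+\delta)$ and its derivative. By (\ref{contract}), $f(q^t+\delta)\le f(q^t)+\theta'\delta$ there, with $\theta'<1$.
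If $\delta\defeq\max(\hat q-q^t)$ were positive, then (\ref{sub}) and Lemma \ref{lem:super} would give
$\delta\le\theta'\delta$. Thus $\hat q\le q^{-L}$.

Whenever $\hat q\le q^t$, the same two facts give $\hat q<q^t$.
As $\hat q$ has finite support and $q^t$ is positive and continuous in $t$, the inequality persists for all $t\ge-L$.
Letting $t\to\infty$, we get $\hat q\le2\gamma$. The number of keys in the core is thus at most
\[
\sum_is_i=O\Big(\sum_i(M_i\hat q_i^2+\ln n)\Big)=O(L^{2+2\eta})\le L^{5/2}.
\]

{\em Step 3: There is no small stopping set.}
A nonempty core contains a connected stopping set, of some size $s\ge2$.
Its $ks$ sockets occupy $v\le ks/2$ cells, and there are at most $v^{ks}/v!$ ways to partition them accordingly.
Order the keys so that each key after the first shares a cell with an earlier key.
The first key has total intensity $O(n)$. Each later key is attached to a prescribed cell at intensity $O(1)$.
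Each of the other $j+1$ coincidences has probability $O(L^{-3})$, where $j\defeq ks-v-s\ge(k-2)s/2$.
Since $v^{ks}/(v!\,s!)\le e^{O(s)}s^j$, the expected number of these stopping sets is at most
\[
O(nL^{-3})\sum_{2\le s\le L^{5/2}}\ \sum_{j\ge(k-2)s/2}\left(O(s)/L^3\right)^j=O(nL^{-3(k-1)})=O(n^{-(3k-8)/5}).
\]
This completes the proof. \hfill\qed

As in \cite{YW}, the leading term of this bound comes from stopping sets of size $2$.
In contrast to uniform hashing, a larger $k$ improves both $c_k$ and the exponent of the bound.
This exponent is, however, smaller than the exponent $k-2$ of uniform hashing.

\section{Lower Bound on Number of Cells}
\label{sec:lower}

We will show that, if the overhead is $O(n^{3/5})$, the decoding front contains only $O(n^{4/5})$ cells.
Such a front cannot detect a relative increase of the load much smaller than $n^{-2/5}$.
It therefore absorbs the additional keys, and each of them uses up a spare cell.

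\subsection{Sets of Small Excess}

Let $\df(X)\defeq\max_{S\subseteq X}(|S|-|\Gamma(S)|)$. It vanishes if $X$ is listable.
The next lemma is proved by interpolation (compare \cite{Montanari,Mourrat}).
That positive correlations yield bounds of this Bethe type is known in other settings \cite{Ruozzi}.
We use Harris' inequality, which says that increasing events of a Poisson process are positively correlated \cite{LP}.

\begin{lemma}[Deficiency bound]\label{lem:def}
For Poisson $X$ and every $q\in[0,1)^J$, we have $E\,\df(X)\ge H(q)-\sum_iM_ig(q_i)$.
\end{lemma}
(Proof)
For a set $T$ of cells, let $e(T)$ be the number of keys with all their cells in $T$.
Then $\df(X)=\max_T(e(T)-|T|)$. This function of $T$ is supermodular.
So it has a largest maximizer $T_*$, and $T_*$ can only grow when a key is added.
A new key raises $\df$ by one if its cells lie in $T_*$, and otherwise leaves it unchanged.

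Let $\Phi(t,\xi)$ be the mean of $\df$ when all $\lambda_\tau$ are multiplied by $t$ and each cell $v$ also receives
a Poisson number, with mean $\xi_v$, of keys touching only $v$. Then $\partial\Phi/\partial\xi_v=Pr[v\in T_*]$.
Write $q_v=q_i$ for $v$ in segment $i$, and put
\[
G(t)\defeq\min_{\xi\ge0}\Big(\Phi(t,\xi)-\sum_vq_v\xi_v\Big).
\]
The minimum exists because $\Phi\ge\sum_v\xi_v-m$, and $G$ is Lipschitz.
At a minimizer, $Pr[v\in T_*]\ge q_v$ for all $v$. Harris' inequality gives $\partial\Phi/\partial t\ge H(q)$ there.
Hence $G'\ge H(q)$ almost everywhere.
Finally, $\Phi(0,\xi)=\sum_v(\xi_v-1+e^{-\xi_v})$ gives $G(0)=-\sum_vg(q_v)$,
and $E\,\df(X)=\Phi(1,0)\ge G(1)$. \hfill\qed

In Lemmas \ref{lem:dense} and \ref{lem:thin}, we fix $p>0$ and $0<\alpha\le1$ and assume the following.
The set $X$ is Poisson with mean size $n$, it is listable with probability at least $p$, and
\begin{equation}\label{assume}
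J=O(n^{3/5}/\ln n),\qquad cm\le n+\Delta,\qquad \Delta\defeq\alpha n^{3/5}.
\end{equation}
Put $w\defeq n^{4/5}$. From now on, constants may depend on $p$ but not on $\alpha$.
Let $D_i\defeq\partial_iH(1,\ldots,1)$ be the mean number of sockets in segment $i$.
Let $X^\rho$ be a Poisson set of keys with intensities $\rho\lambda_\tau$, independent of $X$ and increasing in $\rho$.

\begin{lemma}[Regularity and dense subsets]\label{lem:dense}
(i) We have $\sum_i|D_i-kcM_i|=O(w)$.
In particular, the keys touching a given set $B$ of cells have total intensity $O(|B|+w)$.

(ii) Let $\Delta/n\le\rho\le1$. W.h.p., if $X$ is listable, there is a set $S^\rho\subseteq X$ inside the core of
$X\cup X^\rho$ with
\[
|S^\rho|\ge q_*^kn-3\Delta/\rho,\qquad \ex(S^\rho)\le2\rho n .
\]
\end{lemma}
(Proof)
One key changes $\df$ by at most one, so its variance is $O(n)$ by the Poincar\'e inequality \cite{LP}.
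Since $\df(X)=0$ with probability at least $p$, we get $E\,\df(X)=O(\sqrt n)$.
Apply Lemma \ref{lem:def} with $q_i=q_*+n^{-1/5}\,\mathrm{sgn}(D_i-kcM_i)$. Taylor expansion gives
\[
O(\sqrt n)\ge-\Delta+n^{-1/5}q_*^{k-1}\sum_i|D_i-kcM_i|-O(n^{3/5}),
\]
which proves (i).

Lemma \ref{lem:def} with all $q_i=q_*$ shows that $\df(X\cup X^\rho)\ge q_*^k\rho n-2\Delta$ w.h.p.
Let $S$ be the smallest set attaining this deficiency. It is a stopping set. Put $S^\rho\defeq S\cap X$.
Then $\ex(S^\rho)\le|\Gamma(S)|-|S|+|X^\rho|\le2\rho n$ w.h.p.
If $X$ is listable, then $|S^\rho|\le|\Gamma(S)|$, and so $|S\cap X^\rho|\ge\df(X\cup X^\rho)$.
Given $X\cup X^\rho$, each key belongs to $X^\rho$ independently with probability $\rho/(1+\rho)$.
Hence $\rho|S^\rho|\ge|S\cap X^\rho|-\Delta$ w.h.p., and (ii) follows. \hfill\qed

\subsection{Width of the Decoding Front}

Put $\rho_0\defeq n^{-1/5}$. The {\em initial phase} peels $X\cup X^{\rho_0}$ to its core,
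always using the first cell of count one.
Its steps that remove keys of $X$ form an admissible schedule for $X$.
Let $S_0$ be the set of keys of $X$ that remain. The variables of Lemma \ref{lem:state} always refer to $X$ alone.

\begin{lemma}[The front is thin]\label{lem:thin}
Fix an admissible continuation of the initial phase. W.h.p., if $X$ is listable, then
\begin{equation}\label{bulk}
|S_0|=q_*^kn+O(w),\qquad \sum_iM_i|u_i-q_*|=O(w)
\end{equation}
hold at the end of the initial phase, and $\sum_iM_iV(u_i)=O(w)$ holds from then on.
\end{lemma}
(Proof)
By the Cauchy--Schwarz inequality, the absolute errors in each relation of (\ref{state}) sum to $O(w)$.
The bound in (\ref{global}) is also $O(w)$.
Consider any moment. Let $S$ be the set of live keys, $R\defeq\sum_iR_i$ and $\tilde q_i\defeq\min(q_i,u_i)$.
Then $|S|=H(q)+O(w)$ and
\begin{equation}\label{tilde}
H(q)-H(\tilde q)\le\sum_i\Big(1-\frac{\tilde q_i}{q_i}\Big)q_i\partial_iH(q)
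=\sum_iM_iz_i(q_i-u_i)_++O(w)\le R+O(w).
\end{equation}
The inequality of arithmetic and geometric means gives $H(\tilde q)\le H(u)\le\sum_iD_iu_i^k/k$.
By Lemma \ref{lem:dense}(i),
\begin{equation}\label{size}
|S|-R\le c\sum_iM_iu_i^k+O(w).
\end{equation}
Since $|\Gamma(S)|=R+\sum_iM_ig(u_i)+O(w)$, it follows that
\begin{equation}\label{energy}
\sum_iM_iV(u_i)\le\ex(S)+O(w).
\end{equation}

Now consider the end of the initial phase. Here $R\le k|X^{\rho_0}|=O(w)$, and
$|S_0|\ge q_*^kn-O(w)$ by Lemma \ref{lem:dense}(ii). Let $I\defeq\{i\mid u_i>q_*\}$.
If a type $\tau$ has $r$ entries in $I$, then $r\prod_ju_{\tau_j}\le\sum_{j:\tau_j\in I}u_{\tau_j}^k$.
By (\ref{tilde}), the nonnegative differences $q_i\partial_iH(q)-\tilde q_i\partial_iH(\tilde q)$ sum to $O(w)$. Therefore
\[
\sum_{i\in I}M_iu_iz_i\le\sum_{i\in I}u_i\partial_iH(u)+O(w)\le\sum_{i\in I}D_iu_i^k+O(w)\le kc\sum_{i\in I}M_iu_i^k+O(w).
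\]
As $z_i=g'(u_i)$, this says $\sum_{i\in I}M_iu_iV'(u_i)=O(w)$.
We have $V'(u)=\Omega(u-q_*)$ on $[q_*,1)$, so $\sum_iM_i(u_i-q_*)_+=O(w)$.
On the other hand, (\ref{size}) and (\ref{assume}) give $\sum_iM_iu_i^k\ge mq_*^k-O(w)$.
These two bounds and (\ref{size}) imply (\ref{bulk}). Consequently,
$\ex(S_0)\le mg(q_*)-q_*^kn+O(w)\le O(w)$.
Peeling does not increase the excess, so (\ref{energy}) proves the last claim. \hfill\qed

\subsection{The Converse}

The final step bounds how well an adaptive exploration can detect a change of intensity.
This idea is known from decision trees and percolation \cite{OS,DM}.

\begin{theorem}[Lower bound on number of cells]\label{thm:lower}
For every $k\ge3$ and $p_0>0$, there is $\alpha_0>0$ such that the following holds for all large $n$.
If a segmented scheme with $k$ hash functions and at most $n^{3/5}/\ln n$ segments lists $n$ keys with probability
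at least $p_0$, then
\[
m\ge n/c_k+\alpha_0n^{3/5}.
\]
\end{theorem}
(Proof)
A Poisson set of mean size $n-n^{0.55}$ is listable with probability at least $p\defeq p_0/2$.
After renaming this mean $n$, it suffices to show that (\ref{assume}) is impossible for a small constant $\alpha$.
We use a small constant $\epsilon$, to be chosen before $\alpha$, and the parameters
\[
c_0\defeq\frac12\Big(\frac{g(q_*)}{16}\Big)^k,\qquad
\sigma\defeq\frac{8\Delta}{c_0\epsilon n},\qquad W\defeq\Big(\frac{p}{3\sigma}\Big)^2 .
\]
Note that $w/W=O(\alpha^2/\epsilon^2)$, $n/W\to\infty$ and $J=o(\sigma n)$.

Let $S_*$ be the set $S^\rho$ of Lemma \ref{lem:dense} for $\rho=\Delta/(\epsilon n)\le\rho_0$.
W.h.p., if $X$ is listable, then $S_*\subseteq S_0$ and $|S_0\setminus S_*|=O(\epsilon n)$.
In any complete listing of $X$, each key of $S_*$ has its own pivot in $\Gamma(S_*)$. Hence
\begin{equation}\label{spare}
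\#\{v\in\Gamma(S_*)\mid v\mbox{ is not the pivot of a key of }X\}\le\ex(S_*)\le2\Delta/\epsilon .
\end{equation}
We will construct a listing that violates (\ref{spare}).

{\em Step 1: Hidden keys.}
Mark each ball independently with probability $1/2$. A key is {\em hidden} if none of its $k$ balls is marked.
The hidden keys form a Poisson process on $k$-tuples of cells, independent of the other keys.
Denote its intensity measure by $\nu$.
We reveal $X^{\rho_0}$ and all keys that are not hidden, with their marks.
All cells start {\em closed}. A cell may be {\em opened} once it has at most one live marked ball,
and opening it reveals all hidden keys that touch it.

Every cell of count one may be opened. So the initial phase can be run from revealed data,
by opening all possible cells before each step and at the end.
Throughout the exploration, given what has been revealed, the hidden keys with all their cells closed
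remain a Poisson process with intensity $\nu$.

Let $Z$ be an independent Poisson process of {\em dummy keys} with intensity $\sigma\nu$.
We keep only those dummy keys whose cells are all closed at the end of the initial phase.
The initial phase does not depend on the marks.
So each cell in which $S_0$ has count at least two is closed at its end, independently, with probability at least $1/4$.
By (\ref{state}) and (\ref{bulk}), w.h.p. the segments in which less than a fraction $g(q_*)/8$ of the cells are closed
have total size $o(n)$, if $X$ is listable. By Lemma \ref{lem:dense}(i), at least $c_0\sigma n$ dummy keys are then kept w.h.p.

{\em Step 2: Rounds.}
We continue in rounds. Within a round, dummy keys are treated exactly as hidden keys.
They are revealed when one of their cells is opened, they contribute to the counts, and they can be peeled.
At each step, we open the first closed cell that may be opened.
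If there is none, we peel from the first open cell of count one.
The round {\em succeeds} as soon as the $k$-tuples newly inspected in it have $\nu$-mass at least $W$,
or the last closed cell is opened. It {\em fails} if no step is possible.
In both cases, the round ends and all dummy keys revealed in it are discarded.
Rounds are repeated until no cell is closed, and then the listing is completed as usual.

The steps that remove keys of $X$ are valid peeling steps for $X$.
They depend only on the balls, their marks, $X^{\rho_0}$ and $Z$, so this schedule is admissible.

Let $\pi_j$ be the conditional probability that $X$ is listable, given all that is revealed before round $j$.
Without dummy keys, the round could fail only at a nonempty stopping set of $X$.
It would thus succeed with probability at least $\pi_j$.
The dummy keys change the intensity on the uninspected tuples from $\nu$ to $(1+\sigma)\nu$.
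Success is decided before the result of the last opening is seen, and hence after inspecting mass at most $W$.
By the chain rule, the relative entropy between the two experiments is at most
$W(\sigma-\ln(1+\sigma))\le W\sigma^2/2$.
By Pinsker's inequality, the round succeeds with conditional probability at least
$\pi_j-\sigma\sqrt W/2=\pi_j-p/6$.

The probability that $X$ is listable and some $\pi_j$ is below $p/3$ is at most $p/3$.
At most $n/W+1$ rounds can succeed. Therefore, with probability at least $2p/3-o(1)$,
the set $X$ is listable and there are only $O(n/W)$ rounds.
We work on this event, intersected with the events that hold w.h.p.

{\em Step 3: Most dummy keys are good.}
Call a segment {\em caught} if $u_i\in[\epsilon,q_*-\epsilon]$ at the end of some round.
By Lemma \ref{lem:thin}, the caught segments have total size $O_\epsilon(nw/W)$.
Let $Z_i$ be the number of dummy keys touching segment $i$. It is Poisson with mean at most $\sigma D_i$, so
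$E(Z_i-2\sigma D_i)_+\le1/4$. Thus $\sum_i(Z_i-2\sigma D_i)_+=o(\sigma n)$ w.h.p.
By Lemma \ref{lem:dense}(i), at most $(O_\epsilon(w/W)+o(1))\sigma n$ dummy keys touch a caught segment.

Next, consider three sets of cells:
\begin{itemize}
\item $B_1$ consists of the cells with a ball whose time $z$ satisfies $1-e^{-z}\in[0,\epsilon]\cup[q_*-\epsilon,q_*+\epsilon]$;
\item $B_2$ is the union of the segments with $u_i>q_*+\epsilon$ at the end of the initial phase;
\item $B_3\defeq\Gamma(S_0)\setminus\Gamma(S_*)$.
\end{itemize}
Each has size $O(\epsilon n)$, and each is, on its own, independent of $Z$.
So w.h.p. only $O(\epsilon\sigma n)$ dummy keys touch them.
Finally, the segments with $D_i>2kcM_i$ have $\sum D_i=O(w)$.
The expected number of dummy keys sharing a cell with another dummy key is therefore $O(\sigma w+\sigma^2n)=o(\sigma n)$.

Call a kept dummy key {\em good} if it avoids the caught segments, $B_1\cup B_2\cup B_3$ and the other dummy keys.
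If we choose first $\epsilon$ and then $\alpha$ small enough, there are at least $c_0\sigma n/2=4\Delta/\epsilon$ good keys.

{\em Step 4: Each good key uses up a cell.}
A good key $e$ is revealed in some round, when one of its cells $v$ is opened. Let $i$ be the segment of $v$.
The cell $v$ has lost a ball since the initial phase, while it was closed and so not a pivot.
That loss set $z_i$ to the time $z$ of this ball.
As $v\notin B_2$, we have $1-e^{-z}\le q_*+\epsilon$, and as $v\notin B_1$, we even have $1-e^{-z}<q_*-\epsilon$.
Since segment $i$ is not caught, $u_i<\epsilon$ at the end of this round.
Since $v\notin B_1$, the cell $v$ then has no live ball.

If $e$ was peeled in the round, let $v'$ be the cell from which it was peeled. Otherwise, let $v'=v$.
The cell $v'$ was closed until $e$ was revealed, and afterwards it contained $e$ for as long as it contained a key of $X$.
So $v'$ is never the pivot of a key of $X$.
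It was closed at the end of the initial phase and is not in $B_3$, so it lies in $\Gamma(S_*)$.
Different good keys give different cells. We have found $4\Delta/\epsilon$ such cells, which contradicts (\ref{spare}).
\hfill\qed

Since $p_0$ is arbitrary, Theorem \ref{thm:lower} remains true if the scheme is conditioned on an event whose probability
is bounded away from zero. The SS avoiding hash functions of \cite{YW}, applied to random distinct keys, are of this form:
they condition the $k$-subtable scheme on the absence of two keys with the same $k$ cells.
Conditioning of this kind can lower the error floor, but it cannot improve the exponent $3/5$.

\section{Conclusion}

For each fixed $k\ge3$, we have shown that the least number of cells needed to list $n$ entries with a given constant
probability in $(0,1)$ is $n/c_k+n^{3/5+o(1)}$ among segmented schemes with at most $n^{3/5}/\ln n$ segments.
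The exponent is attained by tapering a coupled chain and letting its load follow the slope of its width.
The results are asymptotic, and we have not estimated the length at which tapering starts to pay off.
The factor $n^{o(1)}$ is not determined.
It also remains open whether the converse holds for arbitrary distributions on $k$-tuples of cells,
for which the state equations give no information.

\end{document}
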